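# Universality of the Fixed Points of Convex Message Passing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convex message passing methods, such as max-sum diffusion, give up the optimum of the linear programming (LP) relaxation of MAP inference and settle for a fixed point. Fixed points are regarded as weaker than optima and, in return, cheaper to find. We show that they have the full power of linear programming. Every feasible LP with bounded variables can be encoded, to accuracy $\varepsilon$ and with polylogarithmic overhead, as a three-label pairwise model with hard constraints in which *every* fixed point is within $\varepsilon$ of the global minimum and yields an $\varepsilon$-solution of the LP. Hence finding a fixed point to high precision, or merely an arc consistent reparameterization, is as hard as general linear programming under nearly linear time reductions. On these models, unmodified max-sum diffusion finds the solution in quasi-polynomially many sweeps. Finally, we show that $\varepsilon$ cannot be zero: an exact encoding of the assignment problem needs exponential size.

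## 1 Introduction

The dual LP relaxation of MAP inference is commonly attacked by block-coordinate descent, known here as convex message passing. Examples are max-sum diffusion (Kovalevsky & Koval, 1975; Werner, 2007), TRW-S (Kolmogorov, 2006) and MPLP (Globerson & Jaakkola, 2008). These methods stop improving the bound once the locally optimal labels satisfy a form of arc consistency. In weighted constraint satisfaction this condition is called virtual arc consistency, and it serves as an inexpensive substitute for solving the LP (Cooper et al., 2010).

Voráček & Werner (2024) proved that max-sum diffusion converges to a fixed point. This leaves two questions about the limit.

The first is what a fixed point can solve. Fixed points are global optima for models with two labels or with submodular energies (Kolmogorov & Wainwright, 2005; Werner, 2007). Dlask & Werner (2020) found a further class of LPs solved by coordinate descent, but noted that all the relaxations they considered reduce to maximum flow. They asked whether coordinate descent can solve, even approximately, interesting classes of LPs beyond the reach of such combinatorial algorithms. Smoothing restores global convergence (e.g., Johnson et al., 2007), but it does so by replacing the max-sum updates with different ones.

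The second question is what a fixed point costs. Průša & Werner (2013) showed that finding the *global* optimum of the relaxation, with three labels and hard constraints, is as hard as solving any LP. Their reduction gives no guarantee at non-optimal fixed points. It thus remained possible that fixed points are much easier to find.

### 1.1 Contributions

Our *first contribution* answers both questions (Theorem 4.2). Take a feasible LP with variables in $[-1,1]$, of size $N$, with integer constraints and all data bounded by $W$. We construct a three-label model of size $N\cdot\operatorname{polylog}(NW/\varepsilon)$ in which every arc consistent reparameterization solves the LP to accuracy $\varepsilon$. So any fast high-precision algorithm for fixed points or for virtual arc consistency is an equally fast solver for general sparse LPs (Corollary 4.3). Max-sum diffusion itself needs at most $2^{O(\log^2(NW/\varepsilon))}$ sweeps on this model (Theorem 4.4).

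We first treat (in §3) the minimization of a sum of absolute values of affine functions. We store each dual variable in $k$ binary digits and design two gadgets. In one, arc consistency pins the variable to two adjacent values out of $2^k$. In the other, it determines the sign of a partial derivative. We then reduce (in §4) general LPs to this problem, and the number of labels to three.

Two ingredients are borrowed. Representing a parabola by repeated folding is the sawtooth construction of Yarotsky (2017), a relative of the polyhedral approximations of Ben-Tal & Nemirovski (2001); see also Beach et al. (2022). Splitting linear equations into elementary ones follows Itai (1978), Průša & Werner (2013) and Ding et al. (2022). Those constructions control global optima. Our task is to control all locally consistent points.

Our *second contribution* (in §5) shows that the error $\varepsilon$ is unavoidable. An encoding of the $n\times n$ assignment problem that is exact at all arc consistent points has size at least $2^{n^{1/3-o(1)}}$.

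## 2 MAP Inference and Arc Consistency

A *model* consists of a graph $(V,E)$, a finite label set $L_v$ for each node, a set $L_{vw}\subseteq L_v\times L_w$ of allowed pairs for each edge, and real weights $\theta$ on labels and allowed pairs. The other pairs have weight $-\infty$ and are ignored. Each label must occur in an allowed pair on each incident edge. Labels and allowed pairs are called *tuples*, and their number is the *size* of the model.

Messages $\delta$ define the reparameterized weights and the upper bound
$$
\theta^\delta_{v,a}=\theta_{v,a}-\sum_{w}\delta_{vw,a},\qquad
\theta^\delta_{vw,ab}=\theta_{vw,ab}+\delta_{vw,a}+\delta_{wv,b},
$$
$$
U(\delta)=\sum_{v\in V}\max_a\theta^\delta_{v,a}+\sum_{vw\in E}\max_{a,b}\theta^\delta_{vw,ab}.
$$
Minimizing $U$ is the dual LP relaxation. The *slack* of a tuple is the maximum of $\theta^\delta$ on its node or edge minus its own value.

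The *residual* of $\delta_{vw,a}$ is $\theta^\delta_{v,a}-\max_b\theta^\delta_{vw,ab}$. An update of max-sum diffusion adds half of the residual to $\delta_{vw,a}$. A *sweep* updates every message once, in an arbitrary fixed order. At a *fixed point* all residuals vanish.

**Definition 2.1.** A set $S$ of tuples of a subgraph $G$ is *arc consistent* if it contains a label of every node of $G$ and, for each edge $vw$ of $G$, it contains the label $a$ of $v$ exactly when it contains some pair $(a,b)$ of $vw$. We call $\delta$ *$\eta$-consistent on $G$* if there is such a set with all slacks at most $\eta$. Its tuples are then called *alive*. If $G$ is not mentioned, it is the whole graph.

A fixed point is $0$-consistent, as witnessed by the tuples of zero slack. A minimizer of $U$ is $0$-consistent by complementary slackness.

**Lemma 2.2.**

1. On a tree contained in $G$, every alive label extends to a labeling that uses only alive tuples.
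2. Let an edge of $G$ have zero weights, and let its allowed pairs be given by $f(a)=f'(b)$ for some maps $f,f'$. Then every allowed pair of alive labels has slack at most $2\eta$.
3. In a connected model of size $M$, if all residuals are at most $\eta/M$ in absolute value, then $\delta$ is $\eta$-consistent.

*Proof.* For (1), extend the labeling edge by edge.

For (2), given $(a,b)$, take alive pairs $(a,b')$ and $(a',b)$. Then $(a',b')$ is allowed, and the slacks of $(a,b)$ and $(a',b')$ have the same sum as those of $(a,b')$ and $(a',b)$.

For (3), sort all values of $\theta^\delta$ in decreasing order. Let $S$ consist of the tuples before the first drop larger than $\eta/M$, or of all tuples if there is no such drop. Their slacks are at most $\eta$. The bound on the residuals gives the condition on edges, and connectivity then gives a label at every node. ∎

## 3 Minimizing Sum of Absolute Values of Affine Functions

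In this section we encode the problem of minimizing $\|Ax+b\|_1$ over $x\in\mathbb R^n$. Its dual maximizes $b^T\lambda$ subject to $A^T\lambda=0$ and $\lambda\in[-1,1]^m$.

**Assumption 3.1.** The matrix $A\in\mathbb Z^{m\times n}$ has one to three non-zeros in each row, and $1\le\sum_i|a_{ij}|\le6$ in each column.

Subtracting a small multiple of $\|\lambda\|^2$ from the dual objective makes the primal objective differentiable, and then coordinate-wise minima are global. We imitate this with $\lambda_i$ on a grid of $2^k$ points, using only $O(k^2)$ tuples per variable. Throughout, $k$ exceeds a sufficiently large absolute constant.

### 3.1 Construction

For $0\le l\le k$, an *$l$-string* is a vector $p=(p_{l+1},\dots,p_k)$ of signs $\pm1$, with the convention $p_l=1$. Its value is
$$
\tau(p)=\sum_{t=l+1}^k2^{-t}p_t .
$$
For $l<k$, its *fold* is the $(l+1)$-string $\varphi p=p_{l+1}\cdot(p_{l+2},\dots,p_k)$. The sign of $\tau(p)$ is $p_{l+1}$, and
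$$
|\tau(p)|=2^{-l-1}+\tau(\varphi p)\ge2^{-k}.\tag{1}
$$
For a $0$-string $s$ we have $(\varphi^ls)_t=s_ls_t$. We write $h_l(s)=s_ls_{l+1}$ for the first sign of $\varphi^ls$. The signs $h_0,\dots,h_{k-1}$ determine $s$ and can be chosen freely.

Below, the label set of each node consists of those labels that arise in the manner described.

**Towers.** Each row $i$ gets a *tower*, made of a register and a folder at every level $l=0,\dots,k-1$.

- *Register $l$* has nodes $t=l+1,\dots,k$, with no edges between them. An $l$-string $p$ gives node $t$ the label $(p_{t-1},p_t)$.
- *Folder $l$* is a path on nodes $t=l+1,\dots,k$. An $l$-string $p$ gives node $t$ the label $(h,p_{t-1},p_t)$, where $h=p_{l+1}$. Nodes $t$ and $t+1$ must agree on $(h,p_t)$. Thus the labelings of the path are exactly the $l$-strings.
- The folder also has *links*. Its node $t$ is joined to node $t$ of register $l$, which must have the label $(p_{t-1},p_t)$. If $t>l+1$, it is also joined to node $t$ of register $l+1$, which must have the label $(hp_{t-1},hp_t)$.

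A $0$-string $s$ labels the whole tower, with $\varphi^ls$ at level $l$. Only register labels carry non-zero weights. The label $(p_{t-1},p_t)$ weighs $b_i2^{-t}p_t$ in register $0$ and $-2^{-k-l-t}p_t$ in register $l\ge1$. The total weight of $s$ is therefore $b_i\tau(s)-2^{-k}\rho(s)$, where
$$
\rho(s)=\sum_{l=1}^{k-1}2^{-l}\tau(\varphi^ls)=\frac12\Bigl(\tau(s)^2-\sum_{t=1}^k4^{-t}\Bigr)\in\bigl[-\tfrac12,\tfrac12\bigr].
$$
A string is *alive* in a register if all its labels there are alive.

**Example 3.2.** For $k=3$, the strings $(+,-,-)$ and $(-,+,+)$ have the adjacent values $\pm\frac18$ but differ in every sign. If nodes stored single signs, a tie between these two would make all eight strings alive. With overlapping pairs, their labels combine into no other string.

**Adders.** Fix a column $j$ and let $I_j=\{i:a_{ij}\ne0\}$. A *run* consists of $0$-strings $s^i$ for $i\in I_j$, integer carries $q_t$, and digits $e_t\in\{-1,0,1\}$, such that $q_k=q_{-4}=0$ and
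$$
q_t+\sum_{i\in I_j}a_{ij}s^i_t=2q_{t-1}+e_t\qquad(t=k,\dots,-3).\tag{2}
$$
The sum over $i$ is omitted for $t\le0$. Multiplying by $2^{-t}$ and adding gives
$$
\sum_{t=-3}^k2^{-t}e_t=\sum_{i\in I_j}a_{ij}\tau(s^i).\tag{3}
$$
Given the strings, solve (2) from $t=k$ downwards. An even left side forces $e_t=0$, and an odd one permits both $e_t=\pm1$. Whatever we choose, $|q_t|\le6$ for $t\ge0$, and then $|q_{-1}|\le3$, $|q_{-2}|\le2$, $|q_{-3}|\le1$. So *any choice of signs at the positions $t>-3$ completes to a run*, with $e_{-3}=q_{-3}$.

*Adder $j$* has zero weights and the following parts.

- A path on nodes $t=-3,\dots,k$. A run labels node $t$ with $q_t,q_{t-1},e_t$ and, if $t\ge1$, the pairs $(s^i_{t-1},s^i_t)$ for $i\in I_j$. Consecutive nodes must agree on their shared entries, so the labelings of the path are exactly the runs.
- Links from each node $t\ge1$ to node $t$ of register $0$ in every tower $i\in I_j$. They require agreement on $(s^i_{t-1},s^i_t)$.
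- For each $t$, two *copy nodes*, each joined to node $t$ and required to have the label $e_t$. They are joined to each other by a *twisted edge*, whose allowed pairs are $(e,-e)$.

Negating a run gives a run, so the twisted edges are well defined. In the LP relaxation they force every digit to have mean zero, and by (3) this expresses $(A^T\lambda)_j=0$.

The whole model has bounded degree, bounded label sets and size $O(mk^2)$. *Patch $j$* is the subgraph formed by the towers $i\in I_j$ and all adders linked to them, together with the end nodes of all their links. Patches have size $O(k^2)$ and cover the model.

### 3.2 Analysis of Consistent Points

**Proposition 3.3.** Let Assumption 3.1 hold. From any $\delta$ one can compute, in linear time, vectors $x\in\mathbb R^n$ and $\lambda\in\mathbb R^m$ such that $\|\lambda\|_\infty\le1-2^{-k}$ and
$$
U(\delta)\ge(1-2^{-k})\|Ax+b\|_1-m2^{-k}.\tag{4}
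$$
If $\delta$ is $2^{-4k}$-consistent on every patch, then also
$$
U(\delta)\le\lambda^T(Ax+b)+m2^{-k},\qquad\|A^T\lambda\|_\infty\le12\cdot2^{-k}.\tag{5}
$$

The proof takes the rest of this section. We start with two identities that hold for every $\delta$. Call a function of $l$-strings *additive* if it is a sum of functions of the individual labels $(p_{t-1},p_t)$.

**The adder identity.** Let $U^{\rm add}_j$ be the part of $U(\delta)$ contributed by adder $j$, including its links but not the register nodes. Let $\sigma_j\ge0$ be the total slack of the tuples of the adder used by a run. Here a twisted edge contributes the average of the slacks of $(e_t,-e_t)$ and $(-e_t,e_t)$.

Sum $\theta^\delta$ over the same tuples. All messages cancel, except for two kinds.

- The messages at the register ends of the links to tower $i$ sum to an additive function $\Lambda_{ij}(s^i)$.
- Let $\psi(e)$ be the sum of the two messages on the $t$-th twisted edge for the label $e$. These messages contribute $-\psi(e_t)$ through the copy nodes and $\frac12(\psi(e_t)+\psi(-e_t))$ through the edge. The total is odd in $e_t$, so it equals $\xi_te_t$ for a number $\xi_t$. (Take $\xi_t=0$ if $e_t$ is always zero.)

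Hence $\sigma_j=U_j^{\rm add}-\sum_i\Lambda_{ij}(s^i)-\sum_t\xi_te_t$. Define
$$
x_j=\xi_{-3}/8,\qquad \zeta_t=\xi_t-2^{-t}x_j,\qquad
D_{ij}(s)=\kappa_{ij}-\Lambda_{ij}(s)-a_{ij}x_j\tau(s),
$$
with the constant $\kappa_{ij}$ chosen so that $\min D_{ij}=0$. Then $D_{ij}$ is additive and $\zeta_{-3}=0$. With $\Delta_j=U_j^{\rm add}-\sum_i\kappa_{ij}$, equation (3) shows that every run satisfies
$$
\sigma_j+\sum_t\zeta_te_t=\Delta_j+\sum_{i\in I_j}D_{ij}(s^i).\tag{6}
$$
Take strings that minimize the $D_{ij}$, and choose the digits so that all $\zeta_te_t\ge0$. This shows that $\Delta_j\ge0$.

**The tower identity.** Let $U_i^{\rm tow}$ be the part of $U(\delta)$ contributed by tower $i$, and let $\sigma^i(s)$ be the total slack of its labeling by $s$. Cancelling messages gives
$$
\sigma^i(s)=U_i^{\rm tow}-b_i\tau(s)+2^{-k}\rho(s)+\sum_j\Lambda_{ij}(s),
$$
where $j$ ranges over the columns with $a_{ij}\neq0$. Put $y=Ax+b$ and $Q_i(s)=y_i\tau(s)-2^{-k}\rho(s)$. With $C_i=U_i^{\rm tow}+\sum_j\kappa_{ij}$, we obtain
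$$
Q_i(s)+\sigma^i(s)+\sum_jD_{ij}(s)=C_i\quad\text{for all }s,\qquad
U(\delta)=\sum_iC_i+\sum_j\Delta_j.\tag{7}
$$

To maximize $Q_i$, set
$$
g_0=y_i,\qquad g_{l+1}=|g_l|-2^{-k-l-1},\qquad h_l^*=\operatorname{sign}g_l,
$$
with $\operatorname{sign}0=1$. Applying (1) to $s,\varphi s,\varphi^2s,\dots$ in turn gives
$$
Q_i(s)=\sum_{l=0}^{k-1}2^{-l-1}|g_l|\;-\sum_{l:\,h_l(s)\ne h_l^*}2|g_l|\,|\tau(\varphi^ls)|.\tag{8}
$$
Thus the string $s^*$ with $h_l(s^*)=h_l^*$ for all $l$ maximizes $Q_i$. We define $\lambda_i=\tau(s^*)$.

We now use consistency. Let $\eta=2^{-4k}$. Let $\eta'=O(k)\eta$ be $2\eta$ times the largest number of nodes and edges in an adder, or in a folder together with a register.

**Lemma 3.4.** Let $D\ge0$ be additive and $l<k$. If each label of an $l$-string $p$ is shared with some string on which $D\le\alpha$, then $D(p)\le k\alpha$.

*Proof.* If $p'_t=p''_t$, exchanging the parts of $p'$ and $p''$ after position $t$ preserves $D(p')+D(p'')$. So both new strings have $D\le D(p')+D(p'')$. Apply this to a string $p'$ that agrees with $p$ up to position $t$ and a string $p''$ that shares with $p$ the label of node $t+1$. One of the new strings agrees with $p$ up to position $t+1$. The claim follows by induction on $t$. ∎

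**Lemma 3.5.** Let $\delta$ be $\eta$-consistent on a subgraph containing adder $j$, and let $\alpha=(3/2)^{k+3}\eta'$. Then $\Delta_j\le\alpha$, and $D_{ij}(s)\le k\alpha$ for every alive $0$-string $s$ of a tower $i\in I_j$. Moreover, $\sum_ia_{ij}\tau(s^i)$ is non-negative for some choice of alive strings, and non-positive for some choice.

*Proof.* Call a run alive if its tuples on the path are alive. By Lemma 2.2(1), every alive label of the path belongs to an alive run. The link pairs, strings and copy labels of an alive run are alive, because each is the only possible support of a path label.

If a digit $e$ is alive at position $t$, then it is alive at both copy nodes. Hence both pairs $(e,-e)$ and $(-e,e)$ are alive, and so is the digit $-e$. In particular, $\sigma_j\le\eta'$ on alive runs.

Let $Z_t=|\zeta_t|$ if a non-zero digit is alive at position $t$, and $Z_t=0$ otherwise. If $Z_t>0$, then $t>-3$ and some alive run has $\zeta_te_t=-Z_t$. Keep its strings and its digits at positions greater than $t$. Flip $e_t$, and complete the run so that $\zeta_{t'}e_{t'}\ge0$ for all $t'<t$. The right side of (6) does not change, and the new run has non-negative slack. Therefore
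$$
\eta'+\sum_{t'<t}Z_{t'}-Z_t\ \ge\ Z_t .
$$
So each position increases $\eta'+\sum_{t'\le t}Z_{t'}$ by a factor of at most $3/2$, and $\eta'+\sum_tZ_t\le\alpha$.

Thus the left side of (6) is at most $\alpha$ on alive runs, and so is each of the non-negative terms on the right. Every alive register label is used by an alive run, so Lemma 3.4 gives the bound on $D_{ij}$.

Finally, let $t$ be the smallest position at which a non-zero digit is alive. There are alive runs with $e_t=1$ and with $e_t=-1$, and in each of them (3) has the sign of $e_t$. If there is no such position, (3) vanishes on every alive run. ∎

**Lemma 3.6.** Let $\delta$ be $\eta$-consistent on a subgraph containing tower $i$ and all adders linked to it. Then $C_i\le Q_i(s^*)+2^{-3k}$, and every alive $0$-string $s$ of the tower satisfies $|\tau(s)-\lambda_i|\le2^{1-k}$.

*Proof.* Call level $l$ *undecided* if $|g_l|<4^{-k}$. In that case
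$$
|g_{l'}|=2^{-k-l'}-|g_l|>4^{-k}\qquad(l<l'<k),
$$
where $g_{l+1}$ is negative and the later $g_{l'}$ are positive. So at most one level is undecided. At that level $\varphi^{l+1}s^*=(-1,\dots,-1)$, and hence $|\tau(\varphi^ls^*)|=2^{-k}$.

Call level $l$ *wrong* if folder $l$ has an alive label with $h\ne h_l^*$. We will show that every wrong level is undecided.

For an $l$-string $p$, let its *lift* be the $0$-string $s$ with $\varphi^ls=p$ and $h_{l'}(s)=h^*_{l'}$ for all $l'<l$. Explicitly, $s_t=s_t^*$ for $t\le l$ and $s_t=s_l^*p_t$ for $t\ge l$. Let $X_l(p)$ be $\sum_jD_{ij}(s)$ plus the slack of $s$ on registers $0,\dots,l$ and folders $0,\dots,l-1$. (Register $k$ is empty.)

The function $X_l$ is non-negative. It is also additive. Indeed, each label involved depends on at most one label of $p$, and the slack of a zero-weight edge is a sum of functions of its two end labels. By (7), the single value of $X_k$ is $C_i-Q_i(s^*)$.

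Let $Y_l(p)$ be the slack of $p$ on folder $l$ plus the slack of $\varphi p$ on register $l+1$. The lifts of $p$ and of $\varphi p$ label all levels greater than $l$ identically. Comparing (7) for these two lifts and using (8), we get
$$
X_l(p)+Y_l(p)=X_{l+1}(\varphi p)+
\begin{cases}0&\text{if }p_{l+1}=h_l^*,\\ 2|g_l|\,|\tau(p)|&\text{otherwise.}\end{cases}\tag{9}
$$
Call $p$ *good* if its labels in folder $l$ are alive. Then $p$ and $\varphi p$ are alive in their registers, and $Y_l(p)\le\eta'$ by Lemma 2.2(2). By Lemma 2.2(1), every alive label of the folder belongs to a good string.

Let $\alpha_l$ be the maximum of $X_l$ over alive strings. Lemma 3.5 gives $\alpha_0\le3k\alpha+\eta'$. There are two cases.

- *Level $l$ is not wrong.* All alive labels of the folder have $h=h_l^*$. At its first node there is one such label, and each label of register $l+1$ is compatible with exactly one such label. So every alive $(l+1)$-string is the fold of a good string, and (9) gives $\alpha_{l+1}\le\alpha_l+\eta'$.
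- *Level $l$ is wrong.* Some good string has the wrong first sign, so (1) and (9) give $|g_l|\le2^{k-1}(\alpha_l+\eta')$. Every alive label of register $l+1$ belongs to the fold of a good string. So (9) and Lemma 3.4 give $\alpha_{l+1}\le k(\alpha_l+\eta')$. For $l+1=k$, this follows from (9) alone.

As long as at most one of the levels $0,\dots,l-1$ is wrong, we therefore have
$$
\alpha_l+\eta'\le k\bigl(\alpha_0+(k+1)\eta'\bigr)=O\bigl(k^3(3/2)^k\bigr)\eta\le2^{-3k}.
$$
If such a level $l$ is wrong, then $|g_l|\le2^{-2k-1}$ and it is undecided. As only one level can be undecided, a second wrong level never occurs. So the displayed bound holds up to $l=k$, which proves the first claim.

For the second claim, note that links preserve the product $p_{t-1}p_t$. Follow alive supports from node $t$ of register $0$ to the first node of folder $t-1$, where this product equals $h$. It follows that an alive $0$-string $s$ has $h_l(s)=h_l^*$, except possibly at the undecided level. Flipping that sign negates $s^*_{l+1},\dots,s^*_k$, which changes $\tau$ by $2|\tau(\varphi^ls^*)|=2^{1-k}$. ∎

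*Proof of Proposition 3.3.* By (7), $C_i\ge\max Q_i\ge(1-2^{-k})|y_i|-2^{-k-1}$. Together with $\Delta_j\ge0$, this gives (4).

Suppose that $\delta$ is $\eta$-consistent on every patch. Then (7) and Lemmas 3.5 and 3.6 give
$$
U(\delta)\le\lambda^Ty+m2^{-k-1}+(m+n)2^{-3k}\le\lambda^Ty+m2^{-k},
$$
since $n\le3m$. In patch $j$, every choice of alive strings makes $\sum_ia_{ij}\tau(s^i)$ differ from $(A^T\lambda)_j$ by at most $6\cdot2^{1-k}$. One such sum is non-negative and one is non-positive, so $|(A^T\lambda)_j|\le12\cdot2^{-k}$. ∎

## 4 Linear Programming

### 4.1 Three Labels

We first show that the label sets can be reduced without creating new consistent points.

**Lemma 4.1.** Consider a model of size $M$ with bounded degree, bounded label sets and zero edge weights. In linear time one can construct a connected model with at most three labels per node, bounded degree, size $O(M)$ and diameter $O(\log M)$, whose bound we denote by $U'$. There is a map $\delta'\mapsto\delta$, computable in linear time, such that:

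1. $U(\delta)\le U'(\delta')$.
2. Each subgraph $G$ has a counterpart $G'$ of proportional size. If $\delta'$ is $\eta$-consistent on $G'$, then $\delta$ is $O(\eta)$-consistent on $G$.
3. If $\delta'$ is $\eta$-consistent on the counterparts of subgraphs that cover the model, then $U'(\delta')\le U(\delta)+O(M\eta)$.

*Proof.* A *selector* for a finite set is built from a full binary tree whose leaves are the elements of the set. Each vertex gets a *flag* node with labels *in* and *out*, which says whether the chosen element lies in its subtree. Each inner vertex gets a further node with labels *left*, *right* and *out*. This node is joined, by the evident constraints, to the flags of the vertex and of its two children. At the root, *out* is omitted. A selector is a tree, and its labelings correspond to the elements of the set.

Replace each node $v$ by a selector for $L_v$, with the weight $\theta_{v,a}$ on the label *in* of leaf $a$. This is the *block* of $v$.

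Replace each edge $vw$ by two selectors for $L_{vw}$, with corresponding leaves joined by equality edges. In the first selector, the pairs with a given label $a$ of $v$ form a subtree, whose top flag is joined by an equality edge to leaf $a$ of the selector of $v$. The second selector does the same for $w$. The two selectors with all their equality edges are the block of $vw$.

Finally, join the root flags of all node blocks by a balanced binary tree of single-label nodes. The messages on this tree only move constants between terms of $U'$. They change neither $U'$ nor any slack, so we may take them to be zero.

Define $\delta_{vw,a}$ as the sum of the messages at the leaves of the block of $v$, on the edges to the block of $vw$, when $a$ is chosen. Messages inside a block cancel. So the labeling of a block that represents a tuple has total reparameterized weight equal to the value of $\theta^\delta$ on that tuple. This gives (1).

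Let $G'$ consist of the blocks of the nodes and edges of $G$. Call a tuple of $G$ alive if the label *in* of its leaf is alive. By Lemma 2.2(1), a flag has *in* alive exactly when some leaf in its subtree does. The equality edges then show that the alive tuples are arc consistent.

By the same lemma, the labeling of a block that represents an alive tuple uses only alive tuples. Its weight is thus within $O(\eta)$ of the contribution of the block to $U'$. That contribution is at least the corresponding maximum of $\theta^\delta$. This gives (2) and (3). ∎

### 4.2 Encoding a Linear Program

Consider a feasible linear program
$$
\mathrm{OPT}=\max\{\,c^Tu: Bu=d,\ \|u\|_\infty\le1\,\}.\tag{10}
$$
Here $B$ and $d$ are integral, and all entries of $B,c,d$ have magnitude at most $W\ge2$. Let $N$ be the total number of rows, columns and non-zeros of $B$. Any LP with rational constraints and bounded variables takes this form after adding slack variables and rescaling. This includes the LP relaxation of any MAP problem. We measure time in arithmetic operations. The following is our main result.

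**Theorem 4.2.** Given (10) and $\varepsilon\in(0,1)$, there is $k=O(\log(NW/\varepsilon))$ for which one can construct, in time $O(Nk^2\log W)$, a model with the following properties.

1. It is connected and has at most three labels per node, bounded degree, size $O(Nk^2\log W)$ and weights of magnitude $2^{O(k)}$. Only the weights depend on $c$, and they are affine in $c$.
2. Every $\delta$ satisfies $U(\delta)\ge\mathrm{OPT}$ and determines, in linear time, a vector $u$ with $\|u\|_\infty\le1$.
3. If $\delta$ is $2^{-5k}$-consistent, and in particular if it is a fixed point of max-sum diffusion, then
$$
\|Bu-d\|_\infty\le\varepsilon,\qquad c^Tu\ge U(\delta)-\varepsilon\ge\mathrm{OPT}-\varepsilon,\tag{11}
$$
and $U(\delta)\le\min U+\varepsilon$.

In (3), it suffices that $\delta$ be $2^{-5k}$-consistent separately on each of certain subgraphs of size $O(k^2)$, again called patches.

*Proof.* **Elementary equations.** Add a variable $u_0$, and write the coefficients of $Bu-du_0$ in binary. We compute each row of $Bu-du_0$, divided by a power of two, using new variables. Each new variable is defined from earlier ones by an equation
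$$
z=z',\qquad 2z=\pm z'\qquad\text{or}\qquad2z=\pm z'\pm z''.
$$
Namely, we halve each original variable $O(\log W)$ times and average the required terms in a balanced binary tree. One more equation per row sets the result to zero. By inserting copies we make each variable occur in one to three equations.

Call this system $\Gamma z=0$, where $z$ includes $u$ and $u_0$. It has $n=O(N\log W)$ equations and $O(N\log W)$ variables. Every feasible $u$, with $u_0=1$, extends to a solution with $\|z\|_\infty\le1$. The three operations never amplify errors, and the divisors are at most some $H=(NW)^{O(1)}$. Hence every $z$ satisfies
$$
\|Bu-du_0\|_\infty\le H\|\Gamma z\|_1.\tag{12}
$$

**Penalties.** Let $\lambda=(z,z^+,z^-)$ and $R=\lceil6NW(H+W)/\varepsilon\rceil$. Define $A\in\mathbb Z^{m\times n}$ and $b$ by
$$
A^T\lambda=\Gamma z+z^+-z^-,\qquad b^T\lambda=c^Tu+R\,(u_0+\mathbf 1^Tz^++\mathbf 1^Tz^-).
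$$
Assumption 3.1 holds, and $\|Ax\|_1\ge2\|x\|_1$ for all $x$. Put $K=R(2n+1)$. For $\|\lambda\|_\infty\le1$ we have
$$
b^T\lambda=K+c^Tu-R\pi,\qquad \pi=(1-u_0)+\|\mathbf 1-z^+\|_1+\|\mathbf 1-z^-\|_1\ge0 .
$$
Let $\beta=K+NW+m$, so that $\beta\ge\|b\|_1+m$, and write $\omega=2^{-k}\beta$. Choose $k=O(\log(NW/\varepsilon))$ such that $51\omega\le\varepsilon$ and $24nH2^{-k}\le\varepsilon$.

Build the model of §3 for $A,b,k$, and denote its bound by $U_0$. Apply Lemma 4.1, and add $\omega-K$ to the weight of a single-label node. The resulting model has property (1), and its patches are the counterparts of the original ones. Given its messages, let $x$ and $\lambda$ be supplied by Lemma 4.1 and Proposition 3.3, and let $u$ be the corresponding part of $\lambda$.

**Validity of the bound.** An optimal solution of (10) extends to $\lambda^\circ\in[-1,1]^m$ with $A^T\lambda^\circ=0$ and $b^T\lambda^\circ=K+\mathrm{OPT}\le\|b\|_1$. So $\|Ax+b\|_1\ge K+\mathrm{OPT}$, and (4) gives $U_0\ge K+\mathrm{OPT}-\omega$. Hence $U\ge U_0+\omega-K\ge\mathrm{OPT}$, which is property (2).

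**Consistent points.** Suppose that the messages are $2^{-5k}$-consistent on every patch. By Lemma 4.1, the inequalities (5) hold and $U\le U_0+2\omega-K$. From (4) and (5),
$$
(1-2^{-k})(2\|x\|_1-\|b\|_1)-m2^{-k}\le U_0\le b^T\lambda+2^{-k}(12\|x\|_1+m).
$$
Since $b^T\lambda\le\|b\|_1$, this gives $\|x\|_1\le2\beta$, and then $U_0\le b^T\lambda+25\omega$. Therefore
$$
\mathrm{OPT}\le U\le b^T\lambda-K+27\omega=c^Tu-R\pi+27\omega.\tag{13}
$$
This proves $c^Tu\ge U-\varepsilon$. It also gives $R\pi\le3NW$. By (5) we have $\|\Gamma z\|_1\le12n2^{-k}+\pi$, so (12) yields
$$
\|Bu-d\|_\infty\le12nH2^{-k}+(H+W)\pi\le\varepsilon .
$$

Finally, $U$ is piecewise affine and bounded below, so it has a minimizer. The minimizer is $0$-consistent, so its vector $x^*$ also satisfies $\|x^*\|_1\le2\beta$. By (4) and $\|\lambda\|_\infty\le1-2^{-k}$, its value of $U_0$ is at least
$$
\lambda^T(Ax^*+b)-m2^{-k}\ge b^T\lambda-25\omega .
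$$
Thus $\min U\ge b^T\lambda-K-24\omega$, and (13) gives $U\le\min U+51\omega$. ∎

**Corollary 4.3.** Let $a\ge1$. Suppose that an algorithm takes any three-label model that has a fixed point, and finds messages that have all residuals at most $\eta$ in magnitude, or that are $\eta$-consistent. Suppose that it runs in time $M^a\operatorname{polylog}(M\Theta/\eta)$, where $M$ is the size and $\Theta\ge1$ bounds the weights. Then (10) can be solved to the accuracy (11) in time $N^a\operatorname{polylog}(NW/\varepsilon)$.

*Proof.* Run the algorithm on the model of Theorem 4.2 with $\eta=2^{-5k}/M$, and use Lemma 2.2(3). The model has a fixed point by Theorem 4.4 below. ∎

With two labels, the relaxation reduces to maximum flow. So three labels are needed for this hardness of arc consistency, unless general LP reduces as efficiently to maximum flow.

### 4.3 Max-Sum Diffusion

We use the convergence theorem of Voráček & Werner (2024, §2.1). It concerns cyclic coordinate descent on a maximum of affine functions, where each update ignores the functions that do not depend on the current variable. If every variable has both a positive and a negative coefficient, and the values of the affine functions stay bounded, then the iterates converge to a fixed point. Max-sum diffusion is the case where the affine functions are the components of $\theta^\delta$.

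**Theorem 4.4.** On the model of Theorem 4.2, max-sum diffusion converges from every initial point, and its limit satisfies (11). Started from $\delta=0$, it reaches a point satisfying (11) within $2^{O(k^2)}$ sweeps.

*Proof.* In the model of §3, choose the strings uniformly at random and the free signs of the digits by fair coins. This gives consistent marginals on all nodes and untwisted edges. Each digit is symmetrically distributed, so the law of $(e_t,-e_t)$ is a consistent marginal for its twisted edge. Every tuple gets positive mass. (For an edge of a path, join two labelings of the path that agree on the shared entries.)

These marginals induce consistent positive marginals $\mu$ on the three-label model. The sum $\langle\mu,\theta^\delta\rangle$ does not depend on $\delta$, and the largest component of $\theta^\delta$ never increases. So $\theta^\delta$ stays bounded, and the first claim follows.

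For the second claim, let $\eta=2^{-5k}$ and suppose that a sweep starts at a point that is not $\eta$-consistent on some patch. Let $\Theta$ be the largest component of $\theta^\delta$ at this moment. The *gap* of a tuple is $\Theta$ minus its current value.

Let $S_0$ contain the tuples with gap at most $\eta$. Obtain $S_{r+1}$ from $S_r$ by deleting every pair with a label outside $S_r$, and every label that has no pair in $S_r$ on some incident edge. Within $O(k^2)$ rounds there is a round that deletes nothing from the patch. Slacks do not exceed gaps, so by our assumption some node of the patch has no label left at that time. The diameter is $O(k)$, so $S_r$ is empty after $O(k)$ further rounds.

Consider an update whose label has gap $\gamma$ and whose pairs have smallest gap $\gamma'$. The label gets gap $(\gamma+\gamma')/2$. A pair with gap $\gamma''\ge\gamma'$ gets gap
$$
\gamma''+(\gamma-\gamma')/2\ge(\gamma+\gamma'')/2 .
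$$
Each tuple takes part in $O(1)$ updates per sweep. So during a sweep it keeps at least a constant fraction $\nu>0$ of its gap.

We claim that after $r$ sweeps, every tuple outside $S_r$ has gap at least $(\nu^2/2)^r\eta$. Indeed, consider a tuple deleted in the next round. The tuples responsible for its deletion keep a fraction $\nu$ of their gaps until the relevant update. The deleted tuple then receives at least half of that amount, and keeps a fraction $\nu$ of it.

Hence $O(k^2)$ sweeps lower the largest component by at least $2^{-O(k^2)}$. That component starts at $2^{O(k)}$ or less, and it is always at least $U/(|V|+|E|)\ge-NW$. So within $2^{O(k^2)}$ sweeps we meet a point that is $\eta$-consistent on every patch, and Theorem 4.2 applies. ∎

The inequalities $\|Bu-d\|_\infty\le\varepsilon$ and $c^Tu\ge U(\delta)-\varepsilon$ can be tested after each sweep, which gives a stopping rule. Since the messages stay bounded, a sufficiently large finite penalty on the forbidden pairs leaves the whole run unchanged.

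## 5 Exact Encodings

The size in Theorem 4.2 is polylogarithmic in $1/\varepsilon$, so one may hope to remove the error altogether. We show that this is impossible, even for a simple LP and with any number of labels.

For $c\in[-1,0]^{n\times n}$, let $\mathrm{OPT}(c)$ be the largest weight of a perfect matching in $K_{n,n}$. An *exact encoding* is a model with a fixed graph, fixed tuples and weights affine in $c$, such that for every $c$ we have $U(\delta)\ge\mathrm{OPT}(c)$ for all $\delta$, with equality whenever $\delta$ is $0$-consistent.

We use the theorem of Cavalar et al. (2025) that a monotone Boolean circuit deciding whether a subgraph of $K_{n,n}$ has a perfect matching has size at least $2^{n^{1/3-o(1)}}$. The idea of limiting constraint propagation by monotone circuit bounds is due to Bessiere et al. (2009).

**Proposition 5.1.** Every exact encoding has size at least $2^{n^{1/3-o(1)}}$.

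*Proof.* Let $n\ge2$ and let $M$ be the size. Minimizers of $U$ exist and are $0$-consistent, so $\min U=\mathrm{OPT}(c)$.

Let $c^0=0$. For an edge $f$ of $K_{n,n}$, let $c^f$ be $-1$ on $f$ and $0$ elsewhere. All these vectors have $\mathrm{OPT}=0$. Fix minimizers $\delta^0$ and $\delta^f$ for them, and let $S_0$ and $S_f$ be their sets of tuples with zero slack.

Given $G\subseteq K_{n,n}$, let $J$ consist of $0$ and the edges missing from $G$. Let $(c,\delta)$ be the average of $(c^f,\delta^f)$ over $f\in J$, and let $S_G=\bigcap_{f\in J}S_f$. Each term of $U$ is a maximum of affine functions of $(c,\delta)$. So $U\le0$ at the average, with equality exactly when $S_G$ meets every node and edge. In that case $S_G$ is the set of tuples with zero slack at the average.

If $G$ has a perfect matching, then $\mathrm{OPT}(c)=0$. So equality holds, $\delta$ is a minimizer, and $S_G$ contains an arc consistent set. Conversely, if $S_G$ contains an arc consistent set, then $U=0$ and $\delta$ is $0$-consistent. Exactness gives $\mathrm{OPT}(c)=0$, so $G$ has a perfect matching.

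A tuple of $S_0$ belongs to $S_G$ exactly when $G$ contains every edge $f$ for which the tuple lies outside $S_f$. This is a conjunction of input bits. Whether $S_G$ contains an arc consistent set is decided by $M$ rounds of deletion, as in the proof of Theorem 4.4, and each round takes $O(M)$ monotone gates. We obtain a monotone circuit of size $O(M^2+Mn^2)$ for perfect matching, and the bound follows. ∎

## 6 Conclusion

We showed that, after a polylogarithmic enlargement, the fixed points of max-sum diffusion solve any bounded linear program to any prescribed accuracy. Poor fixed points can therefore be removed by changing the formulation, while keeping the algorithm. For the same reason, high-precision fixed points are in the worst case no cheaper than general linear programming. A vanishing error, in contrast, can force exponential size.

The construction has large constants, and we do not propose it as a practical solver. We leave two questions open. The first is whether the bound on the number of sweeps can be made polynomial in $NW/\varepsilon$ at nearly linear size. The second is whether the guarantee for *all* fixed points can be obtained without hard constraints. With finite penalties, we have established it only for the limit of a given run.
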